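# Over-squashing of Weak Signals in Random-Walk Neural Networks: Polynomial versus Stretched-Exponential Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Give a graph neural network one random walk, as long as it likes: how much can it learn about its surroundings? We study this question for the *random walk with unifying memory* (RUM) model, which reads the features along a walk together with the pattern of repeated nodes. The features are independent noisy views of an i.i.d. hidden signal, and both take finitely many values.

On every infinite connected graph of uniformly polynomial growth, and for every nonzero signal strength, the features alone carry $\rho^{1-o(1)}$ nats about the signal, where $\rho$ is the expected number of visited nodes. The information is linear in the walk length whenever $\rho$ is. On every Cayley graph of growth at least $\exp(cr^\alpha)$, amenable or not, a fixed number of walks carries bounded information about a sufficiently weak signal, whatever their length. Among infinite Cayley graphs in these two classes, the information is therefore unbounded at every signal strength exactly when the group is virtually nilpotent.

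## 1 Introduction: Information in a sampled walk

Wang and Cho [1] replace graph convolution by a recurrent network that reads random walks. Each walk supplies two sequences. The *semantic* trajectory $\omega_x$ lists the features it meets. The *topological* trajectory $\omega_u$, or anonymous experiment [2], records which steps visit the same node. One of their aims is to relieve over-squashing [3, 4], the loss of information from distant nodes.

**Averages versus samples.** The analysis in [1] bounds Jacobians of a representation averaged over all walks. The implemented model draws a few walks per node. A sampled walk keeps meeting new nodes, but the network is not told where they are, so their features may be useless to it.

**Over-squashing as an information ceiling.** Suppose the features are noisy views of a hidden field $\xi$. Every embedding computed from a walk satisfies
$$I(\xi;\text{embedding})\le I(\xi;\omega_x,\omega_u). \tag{1}$$
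If the right side stays bounded as the walk grows, no choice of width, depth or training removes the ceiling. We then say that the signal is *over-squashed*.

**Main contributions: volume growth as the deciding factor.** We prove two opposite results.

- On graphs of polynomial growth, no signal is over-squashed, and the information has the largest possible exponent (Theorem 2). No symmetry is assumed, and $\omega_u$ is not needed.
- On Cayley graphs of at least stretched-exponential growth, all sufficiently weak signals are over-squashed, even with $\omega_u$ (Theorem 3).

Over-squashing is usually attributed to exponentially growing receptive fields. For sampled walks, exponential growth is not needed: the ceiling already appears on Grigorchuk's group, which grows subexponentially. It never appears on $\mathbb Z^{1000}$.

## 2 Related works: ways to read a walk

**Walk-based GNNs.** Kim et al. [5] prove universality once a walk covers the relevant subgraph, and relate over-squashing to the probability of reaching a given node. Ito et al. [6] study the loss of expressiveness under partial coverage. Banerjee et al. [7] interpret over-squashing in message passing through information contraction. We measure the total information in a walk that need never cover its surroundings.

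**Sceneries.** Benjamini and Kesten [8] proved that on $\mathbb Z$ and $\mathbb Z^2$, the colours seen by one walk distinguish any fixed two-colouring from almost every other. They also gave graphs where this fails. Theorem 2(c) extends their positive result to all graphs of polynomial growth and to noisy colours. Reconstruction of a colouring of $\mathbb Z$ [9], or of a finite graph [10], relies on recurrence, which we do not assume.

**Trail detection.** The closest work in method is that of Berger and Peres [11]. Their observer sees a whole field and asks whether a walk has altered it. We borrow two of their ideas: rare episodes of trapping for lower bounds, and a second moment over two paths for upper bounds. Our observer sees only a sequence, which creates two new difficulties. Inside a trap, one must work out where the readings were taken. In the second moment, the two paths are conditioned to share an anonymous experiment, so neither is a Markov chain.

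## 3 Setting: semantic and topological trajectories of a hidden signal

**Random walks.** The graph $\mathcal G$ is infinite, connected and simple, with maximum degree $\Delta<\infty$ and balls $B(v,r)$. Let $w_0=o,w_1,\dots$ be the unbiased random walk. Let $N_l$ be the number of distinct nodes among $w_0,\dots,w_l$, and put $\rho_l=\mathbb EN_l$.

**Features.** Node $v$ has a hidden signal $\xi_v$ and an observed feature $X_v$.

**Assumption 1.** The pairs $(\xi_v,X_v)$ are i.i.d., take finitely many values, and are independent of the walk. The *signal strength*
$$\beta=\sum_{s,x}\frac{\mathbb P(\xi_v=s,X_v=x)^2}{\mathbb P(\xi_v=s)\,\mathbb P(X_v=x)}-1$$
is positive. Equivalently, $\xi_v$ and $X_v$ are dependent.

For a fair bit flipped with probability $(1-\delta)/2$, we have $\beta=\delta^2$. The noiseless case $X=\xi$ is allowed. Features do not change between visits.

**Trajectories.** A walk of length $l$ yields
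$$\omega_x=(X_{w_0},\dots,X_{w_l}),\qquad \omega_u=(\mathbb 1[w_s=w_t])_{0\le s,t\le l}.$$
Reading the walk backwards, so that it terminates at $o$, does not change its information. For the injective encoders assumed in [1], equality holds in (1).

**Rules.** Let $\mu$ be the law of the field $\xi$. A *rule of length $l$ at $o$* assigns to each feature sequence $y=(y_0,\dots,y_l)$ a set $S(y)$ of fields, determined by their values on $B(o,l)$. Its *size* is $\max_y\mu(S(y))$. It *succeeds* if $\xi\in S(\omega_x)$.

## 4 Theory: growth decides what is squashed

Assumption 1 is in force throughout.

### 4.1 Polynomial growth rules out over-squashing

**Theorem 2 (A walk reads arbitrarily weak signals).** Suppose that for some integer $d$,
$$|B(v,r)|\le (r+1)^d\qquad\text{for all }v,r. \tag{2}$$
For every $\varepsilon>0$ there is $c>0$ with the following property. For every root $o$ and all $1\le r\le l$, put $m=cr(r/l)^\varepsilon$. Then some rule of length $l$ at $o$ has size at most $e^{1-m}$ and satisfies
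$$\mathbb P\big(N_l\ge r,\ \xi\notin S(\omega_x)\big)\le e^{1-m}.$$
Consequently:

- **(a)** $\rho_l^{1-o(1)}\le I(\xi;\omega_x)\le I(\xi;\omega_x,\omega_u)\le I(\xi_o;X_o)\,\rho_l$, and $\rho_l\to\infty$.
- **(b)** If $\rho_l=\Theta(l)$, as on every transient Cayley graph, then $I(\xi;\omega_x)=\Theta(l)$.
- **(c)** For every fixed field $\xi'$ and $\mu$-almost every $\xi$, the laws of the infinite semantic trajectory given $\xi$ and given $\xi'$ are mutually singular.

The proof (Appendix A) finds a rare event that reveals much more than it costs. In this event, sparse patches of features act as addresses, and the walk circulates among them many times. The observer sorts its readings by address and averages them to measure the surrounding signal. The event has probability $e^{-L}$ and gives a rule of size $e^{-L^{1+\delta}}$. Under (2), specifying when and where it happened costs only $O(L)$ nats.

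### 4.2 Stretched-exponential growth squashes weak signals

**Theorem 3 (Longer walks stop helping).** Let $\mathcal G$ be a Cayley graph of a finitely generated group $\Gamma$, for any finite symmetric generating set. Suppose that for some $c>0$ and $0<\alpha\le1$,
$$|B(o,r)|\ge \exp(cr^\alpha)\qquad\text{for all }r\ge1. \tag{3}$$
There is $\beta_0=\beta_0(\mathcal G)>0$ such that if $\beta<\beta_0$, then for every fixed number $k$ of independent walks from $o$,
$$\sup_l\ I\big(\xi;\ \omega_x^{(1)},\omega_u^{(1)},\dots,\omega_x^{(k)},\omega_u^{(k)}\big)<\infty .$$

The proof (Appendix B) shows that $\omega_u$ cannot locate the walk. We construct short path segments that can be exchanged without changing $\omega_u$, and that move the rest of the walk in many different directions.

Some restriction on the signal is necessary. If $X=\xi$ is uniform on $q$ values, then $I(\xi;\omega_x,\omega_u)\ge\rho_l\log q-l\log\Delta$, which is linear in $l$ on these graphs when $q$ is large.

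### 4.3 The two regimes compared

**Corollary 4 (Dichotomy).** Let $\mathcal G$ be an infinite Cayley graph satisfying (2) or (3). Then $I(\xi;\omega_x,\omega_u)\to\infty$ for every law allowed by Assumption 1 if and only if the group is virtually nilpotent.

This follows from Theorems 2 and 3 and Gromov's theorem [12], which identifies the groups of polynomial growth with the virtually nilpotent ones. The hypothesis holds for all finitely generated infinite groups that are linear, elementary amenable, nonamenable or residually nilpotent. A form of Grigorchuk's gap conjecture predicts that it always holds; see [13].

**Corollary 5 (Neighborhood matching).** Take $n$ independent copies of the model on a Cayley graph, with known signal fields. One walk is run in a uniformly chosen copy, and the task is to identify that copy from $(\omega_x,\omega_u)$.

- If the graph is transient and satisfies (2), length $O(\log n)$ succeeds with probability $1-o(1)$.
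- If it satisfies (3) and $\beta<\beta_0$, the success probability is $O(1/\log n)$, uniformly in the length.

*Proof.* In the first case, $N_l/l$ converges almost surely to the positive escape probability, by the ergodic theorem. Apply Theorem 2 with $r$ a small multiple of $l$, and take a union bound over the wrong copies. The second case follows from Theorem 3 and Fano's inequality. ∎

## 5 Conclusions

Removing convolution does not by itself remove over-squashing. In the i.i.d. model, longer walks keep adding information on every graph of polynomial growth. On Cayley graphs of at least stretched-exponential growth, the information about a weak signal saturates, and the anonymous experiment cannot prevent this.

**Limitations.** *Encoders.* Theorem 2 concerns the information available to an encoder. It does not say that a fixed-width GRU can learn to extract it, and its constants are far from practical. *Symmetry.* Theorem 3 is proved only for Cayley graphs. *The gap.* Growth strictly between (2) and (3) is not covered.

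**Future directions.** It would be useful to know the critical signal strength on specific graphs, and whether non-backtracking walks obey the same dichotomy.

## A Deferred arguments: proof of Theorem 2

We use three standard facts. For the first two, see [14, 15].

- **(F1)** The expected exit time from a set of $n$ nodes is at most $\Delta n^2$.
- **(F2)** On an infinite connected multigraph of degree at most $\Delta$, all $t$-step transition probabilities are at most $C_\Delta/\sqrt t$.
- **(F3)** For probability measures $\tilde P,P$ and an event $E$, we have $\tilde P(E)\log(1/P(E))\le \mathrm{KL}(\tilde P\|P)+\log2$.

By (F2) and the Markov property, for large $h$,
$$\mathbb P(\text{some node occurs more than }h^{3/4}\text{ times in }h\text{ given consecutive steps})\le he^{-ch^{1/4}}. \tag{4}$$

The indicator of some feature value is dependent on the signal, so we may assume $X_v\in\{0,1\}$. Constants $c,C$ depend only on $d$ and the law of $(\xi_v,X_v)$, unless stated otherwise. We write $\mathbb P_x,\mathbb E_x$ for averaging over the walk from $x$ with the features fixed.

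### A.1 Writing an address

**Lemma 6.** Put $\tau=b^{52d}$. For each $K$ and all large integers $b$, there is a map $\mathrm{Dec}:\{0,1\}^\tau\to[b]^K$ with the following property. For every node $z$ and address $a\in[b]^K$, some assignment of features on $B(z,\tau)$ gives
$$\mathbb P_z\big(\mathrm{Dec}(X_{w_0},\dots,X_{w_{\tau-1}})=a\big)\ge1/2.$$

The important point is that the exponent of $\tau$ does not depend on $K$.

*Proof.* Put $h=b^{12}$, $W=b^{24}$ and $\gamma=1/(K(b+1))$. Define $\theta_0=0$, $\theta_{K+1}=1$, and $\theta_i=(i-1)/K+a_i\gamma$ for $1\le i\le K$. Choose independent uniform integers $r_i\in[3iW,(3i+1)W)$ for $0\le i\le K$, and set $r_{-1}=0$, $r_{K+1}=\infty$. Give the nodes whose distance from $z$ lies in $[r_{i-1},r_i)$ independent Bernoulli$(\theta_i)$ features.

The decoder cuts its input into blocks of length $h$ and rounds each block mean to the nearest multiple of $\gamma$. It estimates $\theta_i$ by the most frequent rounded value in $((i-1)/K,i/K)$. We show that it is correct with probability $1-o(1)$. Averaging then gives a fixed assignment.

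By (4), with probability $1-o(1)$ no block contains a node more than $b^9$ times. Condition on such a walk and on the radii. By Hoeffding's inequality, a block mean differs from its expectation by more than $\gamma/3$ with probability at most $2e^{-2\gamma^2b^3/9}$. So we may assume that no block does. By (F1) and (2), we may also assume that the walk reaches distance $(3K+2)W$ before time $\tau-h$.

Let $n[p,q)$ count the blocks that start at a distance in $[p,q)$. Fix $i$ and put $c_i=(3i-1)W$. Consecutive starting distances differ by at most $h$. Hence $n[c_i,r)$ is nondecreasing in $r$, and lies in $[1,\tau]$ for $r\ge c_i+h$. It can double between $r-h$ and $r+h$ for at most $2h\log_2\tau$ of the possible values $r$ of $r_i$. The radii are independent of the walk, so with probability $1-o(1)$,
$$n[r_i-h,r_i+h)<n[c_i,r_i-h).$$
In the same way, $n[r_{i-1}-h,r_{i-1}+h)<n[r_{i-1}+h,c_i)$.

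Blocks starting in $[r_{i-1}+h,r_i-h)$ round to $\theta_i$. Blocks starting outside $[r_{i-1}-h,r_i+h)$ round to at most $\theta_{i-1}$ or at least $\theta_{i+1}$. So $\theta_i$ has a strict majority in its interval. ∎

### A.2 Measuring the signal around an address

**Lemma 7.** There is an integer $C_1$ such that the following holds for large $\tau$ and $s=\tau^{C_1}\ge3\tau$. Condition on any features in $Z=B(z,3\tau)$, and let $\nu$ be a probability measure on $Z$. There are a function $\Psi:\{0,1\}^s\to\mathbb R^D$ with $|\Psi|\le s$, and sets of fields $\mathcal T(u)$, $u\in\mathbb R^D$, determined on $B(z,2s)$, such that:

1. $\mu(\mathcal T(u))\le\exp(-\tau^{d+1})$ for all $u$.
2. Put $F=\sum_x\nu(x)\,\mathbb E_x\Psi(X_{w_0},\dots,X_{w_{s-1}})$. With conditional probability at least $1/s$, we have $\xi\in\mathcal T(u)$ for all $u$ with $|u-F|\le1/s$.

*Proof.* Let $\sigma_v=\sigma(X_v)$ be the feature normalized to mean $0$ and variance $1$. Put $\bar\sigma_v=\mathbb E[\sigma_v\mid\xi_v]$ and $\kappa=\mathbb E\bar\sigma_v^2\in(0,1]$. For finite sets $A$ disjoint from $Z$, the products $\sigma^A=\prod_{v\in A}\sigma_v$ are orthonormal. Their conditional expectations given $\xi$ are the products $\bar\sigma^A$, which are orthogonal with squared norms $\kappa^{|A|}$.

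*Step 1: spread the starting point.* Let $n\ge\tau$ be a power of $\tau$, to be chosen in Step 3. With $P$ the transition matrix, put $g_t=\nu((I+P)/2)^t$ and $h_t=g_t/\deg$. Write $\mathcal E(h)=\sum_{\text{edges }xy}(h(x)-h(y))^2$. In $\ell^2(\deg)$,
$$\|h_{t+1}\|^2\le\|h_t\|^2-\tfrac12\mathcal E(h_t),\qquad \|h_0\|^2\le1,\qquad \|h_n\|^2\ge \Delta^{-1}(3\tau+n+1)^{-d}.$$
So some $t<n$ has $\mathcal E(h_t)\le Cn^{-1}(\log n)\|h_t\|^2$. Summing differences of $h_t^2$ along an infinite ray gives $\max h_t^2\le2\|h_t\|\mathcal E(h_t)^{1/2}$. Thus $g=g_t$ satisfies
$$\|g\|_\infty\le n^{-1/5}\|g\|_2. \tag{5}$$

*Step 2: find many nondegenerate statistics.* Put
$$\Lambda=\lceil2/\kappa^2\rceil,\qquad j=3+\lceil(d+2)\log_2\tau\rceil,\qquad \ell=\Lambda(j-3)+3.$$
Let $\mathcal J$ consist of the $j$-element subsets of $\{0,\dots,\ell\}$ that contain $0,1,\ell$ and omit $\ell-1$. Then $D=|\mathcal J|\ge\Lambda^{j-3}$. Hence $\theta=\kappa^j\sqrt D/4$ satisfies $\theta^2\ge c\tau^{d+2}$. For $J\in\mathcal J$, define
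$$\Psi_J(y)=\sum_{r=0}^t\binom tr2^{-t}\prod_{i\in J}\sigma(y_{r+i}),\qquad\text{so that}\qquad F_J=\sum_xg(x)\,\mathbb E_x\prod_{i\in J}\sigma_{w_i}.$$
Each $F_J$ is a combination of monomials $\sigma^A$, where $A$ has at most $j$ nodes and diameter at most $\ell$.

For each $x\notin B(z,3\tau+\ell)$, fix a geodesic of length $\ell$ from $x$. Let $A(x,J)$ be its set of nodes at the positions in $J$. This set determines $(x,J)$: it has a unique pair at distance $\ell$, and $x$ is the member of that pair with a neighbour in the set.

A walk contributes the monomial $\sigma^{A(x,J)}$ to $F_{J'}$ only if it runs geodesically from one of these two ends to the other. This forces $J'=J$ or $J'=\ell-J$, and the latter set is not in $\mathcal J$. So the monomial occurs only in $F_J$, where its coefficient is at least $g(x)\Delta^{-\ell}$. When $n$ is a large power of $\tau$, (5) shows that the excluded nodes carry at most half of $\|g\|_2^2$. The covariance matrix $\Sigma$ of $F$ then satisfies
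$$\Sigma\succeq\tfrac12\Delta^{-2\ell}\|g\|_2^2\,I. \tag{6}$$

Put $U=\Sigma^{-1/2}(F-\mathbb EF)$ and $V=\mathbb E[U\mid\xi]$. Then $\mathbb E|U|^2=D$ and $\mathbb E\langle U,V\rangle\ge\kappa^jD$. With $\hat u=\Sigma^{-1/2}(u-\mathbb EF)$, define
$$\mathcal T(u)=\{\xi:\langle\hat u,V\rangle>\theta|\hat u|\}.$$

*Step 3: prove (1).* For a unit vector $e$, write $\langle e,V\rangle=\sum_{A\neq\emptyset}c_A\bar\sigma^A$, where $\sum c_A^2=1$. Assign each $A$ to one of its nodes, and let $H_x$ be the sum of the terms assigned to $x$. Then $H_x$ is centred and depends only on $B(x,\ell)$. Also $\sum_x\mathbb EH_x^2\le1$.

The polynomial $\mathbb E_y\prod_{i\in J}\sigma_{w_i}$ involves only $B(y,\ell)$, and its coefficients have absolute sum at most $C^j$. By (5) and (6),
$$|H_x|\le C^j\sqrt D\,(\ell+1)^d\,\|\Sigma^{-1/2}\|\,\|g\|_\infty\le\tau^Cn^{-1/5}.$$
Choose the power $n$ large enough for (6) and for $\theta|H_x|\le1$.

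Colour the nodes with $\chi=(2\ell+1)^d$ colours so that nodes of one colour are more than $2\ell$ apart. Within a colour, the $H_x$ are independent. Apply Hölder's inequality across colours, and use $e^u\le1+u+u^2$ for $|u|\le1$. For $\lambda=\theta/(2\chi)$ this gives $\mathbb Ee^{\lambda\langle e,V\rangle}\le e^{\chi\lambda^2}$. Since $\chi$ is polylogarithmic in $\tau$,
$$\mu(\mathcal T(u))\le e^{-\theta^2/(4\chi)}\le e^{-\tau^{d+1}}.$$

*Step 4: prove (2).* The variable $\langle U,V\rangle-\theta|U|$ has mean at least $3\theta\sqrt D\ge2$. Because $\|g\|_2^2\ge1/|\operatorname{supp}g|$, the quantities $|\Psi|$, $|U|$, $|V|$, $\theta$ and $\|\Sigma^{-1/2}\|$ are all bounded by a fixed power of $\tau$. So the variable is at least $1$ with probability at least $\tau^{-C}$. For large $C_1$, it then stays positive when $F$ is replaced by any $u$ within distance $1/s$. ∎

### A.3 A trap that reveals more than it costs

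**Lemma 8.** There is an integer $C_2$ such that for all large $b$ and every $o$, some rule of length $b^{C_2}$ at $o$ succeeds with probability at least $e^{-L_o}$ and has size at most $e^{-bL_o}$, for some $L_o\in[b,b^{C_2}]$.

*Proof.* Take $\tau$ and $s$ from Lemmas 6 and 7, and put $R_0=s^{16d}$. By (2) and pigeonholing over the radii $4^iR_0$, some $R\in[R_0,R_0^2]$ has
$$|B(o,2R)|\le64^d|B(o,R/2)|.$$
Choose a maximal set $z_1,\dots,z_n\in B(o,R/2)$ with pairwise distances above $4s$. The *cells* $B(z_i,2s)$ are disjoint, and
$$n\ge|B(o,R/2)|/(4s+1)^d\ge b.$$
All these scales are bounded by powers of $b$ that do not depend on $K$. We can therefore fix a constant $K$ with $nsR^{d+3}b^{-K}=o(1)$. We build a modified law $\tilde{\mathbb P}$ under which reading is easy.

*The features.* Give the cells independent uniform addresses $a_i\in[b]^K$. In cell $i$, condition the features to follow Lemma 6 on $B(z_i,\tau)$ and to vanish on the rest of $B(z_i,3\tau)$. Define a number $q_i\ge1/2$ and a probability measure $\nu_i$ by
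$$q_i\nu_i(x)=\sum_{y\in B(z_i,2\tau)}\deg(y)\,\mathbb P_y\big(\mathrm{Dec}(X_{w_0},\dots,X_{w_{\tau-1}})=a_i,\ w_\tau=x\big).$$
These depend only on the features just fixed. Lemma 7 gives $\Psi_i,\mathcal T_i,F_i$. Condition each cell further on the event in Lemma 7(2). Given the addresses, all this conditioning has relative entropy at most $Cn\tau^d$.

*The walk.* We use a Donsker–Varadhan tilt. Put
$$\varphi(x)=\min\{1,\ (2-\operatorname{dist}(o,x)/R)_+\}.$$
Independently of the features and addresses, run the walk with edge conductances $\varphi(x)\varphi(y)$. Inside $B(o,R-1)$ it is the unbiased walk. Let $T_M$ be its $M$-th return time to $o$, where $M=\lceil R^{3/2}\rceil$, and stop at time $T_M+2s$.

The expected number of visits to $x$ before $T_M$ is $M\deg(x)\varphi(x)P\varphi(x)/\deg(o)$. In particular, $T_M\le R^{d+3}$ with probability $1-o(1)$. The likelihood ratio against the unbiased walk is $\prod_{t<T_M}\varphi(w_t)/P\varphi(w_t)$. By $\log u\le u-1$, the relative entropy is at most
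$$M\sum_x\deg(x)\varphi(x)\big(\varphi(x)-P\varphi(x)\big)=M\mathcal E(\varphi)\le \frac{M\Delta|B(o,2R)|}{R^2}\le n.$$

*The estimator.* From the feature sequence $y$, compute
$$\hat F_i=\frac{\deg(o)}{Mq_i}\sum_{t<T_M}\mathbb 1[\mathrm{Dec}(y_t,\dots,y_{t+\tau-1})=a_i]\ \Psi_i(y_{t+\tau},\dots,y_{t+\tau+s-1}).$$

Call a match with $a_i$ *false* if $w_t\notin B(z_i,2\tau)$. The decoder then reads only nodes outside $B(z_i,\tau)$. Before the last conditioning in cell $i$, their features are independent of $a_i$. That conditioning multiplies probabilities by at most $s$. So a given pair $(i,t)$ is a false match with probability at most $sb^{-K}$. By the choice of $K$, with probability $1-o(1)$ there are no false matches.

Now fix the features and omit the false matches. The sum becomes $\sum_{t<T_M}f_t$, where $f_t$ is a fixed function of $w_t,\dots,w_{t+2s}$. It has norm at most $s$ and vanishes unless $w_t\in B(z_i,2\tau)$. Let $\bar f(w_t)$ be its conditional mean given $w_t$. Then $\sum_y\deg(y)\bar f(y)=q_iF_i$. There are two sources of error.

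- The number of visits to a node $y\in B(z_i,2\tau)$ is a sum over $M$ independent excursions. Each summand has mean $\deg(y)/\deg(o)$. Its second moment is at most $CR$, because the effective resistance from $y$ to $o$ is at most $R$. Hence $\sum_{t<T_M}\bar f(w_t)$ is within $Cs^{d+1}\sqrt{MR}$ of $Mq_iF_i/\deg(o)$ in $L^2$.
- The terms $\mathbb 1[t<T_M](f_t-\bar f(w_t))$ are orthogonal at lags of $2s$ or more. Their sum has squared $L^2$ norm at most $Cs^{d+3}M$.

So the $L^2$ error of the estimator, without false matches, is at most $Cs^{d+1}R^{-1/4}\le Cs^{-2}$. By Markov's inequality, with $\tilde{\mathbb P}$-probability $1-o(1)$,
$$T_M\le R^{d+3}\quad\text{and}\quad \xi\in\mathcal T_i(\hat F_i)\text{ for at least half of the }i. \tag{7}$$

*Return to the true law.* Fix addresses for which (7) has conditional probability at least $1/2$. By (F3), event (7) has probability at least $e^{-Cn\tau^d}$ under the true law. Next fix a most likely value of $T_M$ on this event, losing a factor of at most $R^{d+3}$. With that value as the upper summation limit, each $\hat F_i$ is a function of $y$ alone.

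Let $S(y)$ consist of the fields lying in at least half of the sets $\mathcal T_i(\hat F_i)$. This rule succeeds with probability at least $e^{-L_o}$, where $L_o=Cn\tau^d$. The cells are disjoint, so its size is at most $2^ne^{-n\tau^{d+1}/2}\le e^{-bL_o}$. Its length and $L_o$ are bounded by a fixed power of $b$. ∎

The cost $L_o$ depends on the root. We next make it uniform.

**Lemma 9.** There are $C_3,\delta>0$ such that for all large $L$ and every $o$, some rule of length $\lfloor L^{C_3}\rfloor$ at $o$ succeeds with probability at least $e^{-L}$ and has size at most $e^{-L^{1+\delta}}$.

*Proof.* Put $b=\lfloor(L/4)^{1/C_2}\rfloor$ and $T=b^{C_2}$. We build a deterministic itinerary $x_1=o,x_2,\dots$.

At $x_i$, apply Lemma 8 and require the walk to end at a most likely endpoint given success. This costs a factor of at most $(T+1)^d$. From there, by (F1), the walk leaves $\bigcup_{j\le i}B(x_j,2T)$ within $L^C$ steps with probability at least $1/2$, as long as $i\le L$. So some specific exit time and exit node $x_{i+1}$ have probability at least $L^{-C'}$. Since $L_{x_i}\ge b$, the whole round has probability at least $e^{-2L_{x_i}}$.

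Stop when $\sum_iL_{x_i}$ first reaches $L/4$. The sum is then at most $L/2$. The balls $B(x_i,T)$ are disjoint, so both the success probabilities and the sizes multiply. Intersecting the rules, each applied at its scheduled time, gives success probability at least $e^{-L}$ and size at most $e^{-bL/4}$. ∎

### A.4 Collecting the traps

Put $L=L_0+\frac\varepsilon2\log(l/r)$, with $L_0$ large depending on $\varepsilon$. Put $T=\lfloor L^{C_3}\rfloor$ and
$$m=re^{-2L}=e^{-2L_0}r(r/l)^\varepsilon.$$
If $m\le1$, the rule that accepts every field suffices. Otherwise let $m'=\lceil m\rceil$, and let $S_x$ be the rule of Lemma 9 at $x$.

Declare $\xi\in S(y)$ if there are times $0\le u_1<\dots<u_{m'}\le l-T$ and nodes $x_1,\dots,x_{m'}$ such that:

- the balls $B(x_j,T)$ are disjoint;
- $\operatorname{dist}(x_{j-1},x_j)\le u_j-u_{j-1}$, where $x_0=o$ and $u_0=0$;
- $\xi\in S_{x_j}(y_{u_j},\dots,y_{u_j+T})$ for every $j$.

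By (2) and the AM–GM inequality, the number of choices of times and nodes is at most
$$(el/m')^{m'}(1+l/m')^{dm'}\le e^{C_\varepsilon Lm'}.$$
Each choice contributes measure at most $e^{-m'L^{1+\delta}}$. For large $L_0$, the size of $S$ is at most $e^{-m}$.

For success, set $t_1=0$, and let $t_{i+1}$ be the first time outside $\bigcup_{j\le i}B(w_{t_j},2T)$. Attempt $i$ applies $S_{w_{t_i}}$ to the next $T$ steps. It uses a ball disjoint from those of earlier attempts. So it succeeds with probability at least $e^{-L}$, given the path up to $t_i$ and the earlier outcomes.

If $N_l\ge r$, at least $r/(2T+1)^d-1\ge\lceil8m'e^L\rceil$ attempts finish by time $l$. By Chernoff's bound, the first $\lceil8m'e^L\rceil$ attempts contain fewer than $m'$ successes with probability at most $e^{-m}$. This proves the main assertion of Theorem 2.

*Consequences.* Apply (F3) to the joint law of $(\xi,\omega_x)$ and the product of its marginals. This gives
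$$I(\xi;\omega_x)\ge cr(r/l)^\varepsilon\,\mathbb P(N_l\ge r)-C.$$
Some $r\le l$ has $r\,\mathbb P(N_l\ge r)\ge(\rho_l-1)/(1+\log l)$. By (4), $N_l\ge l^{1/4}$ with probability $1-o(1)$. Since $\varepsilon$ is arbitrary, the lower bound in (a) follows. The upper bound follows by revealing the walk. For (b), take $r$ to be a small multiple of $l$.

For (c), take $r=\lfloor l^{1/4}\rfloor$ and $\varepsilon=1/4$, so that $m\to\infty$. Let $Q_\xi$ be the law of the trajectory given $\xi$, and put $A_\xi=\{y:\xi\in S(y)\}$. Then $\mathbb E\,Q_\xi(A_\xi)\to1$ and $\mathbb E\,Q_{\xi'}(A_\xi)\to0$. So the total variation distance between $Q_\xi$ and $Q_{\xi'}$ is $1$ for almost every $\xi$. ∎

## B Deferred arguments: proof of Theorem 3

Take $o$ to be the identity, so that the walk is a product of independent uniform generators. Constants now depend on the Cayley graph. Call a finitely generated group *fast* if it satisfies (3) with our $\alpha$ and some $c>0$. This does not depend on the generating set. Finite-index subgroups of $\Gamma$ are fast, and so are finitely generated nonamenable groups.

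### B.1 Products of spread measures

The first lemma is the Nash-inequality argument of Varopoulos and of Coulhon and Saloff-Coste [16], applied to varying measures.

**Lemma 10.** Let $E\subset\Gamma$ be finite, suppose $H=\langle yz^{-1}:y,z\in E\rangle$ is fast, and fix $c_0>0$. Suppose at least $h$ of the finitely supported probability measures $\nu_1,\dots,\nu_n$ give mass at least $c_0$ to every element of $E$. Then
$$\|\nu_1*\dots*\nu_n\|_\infty\le Ce^{-ch^{\alpha/3}},$$
where $c,C$ may depend on $E$ and $c_0$.

*Proof.* For a probability measure $f$ on $\Gamma$,
$$\|f\|_2^2-\|f*\nu\|_2^2=\tfrac12\sum_{y,z}\nu(y)\nu(z)\,\|f-f(\cdot\,yz^{-1})\|_2^2.$$
Let $\eta$ be the largest of the norms on the right for $y,z\in E$. Average the right translates of $f$ over the ball $B_H(r)$ of $H$. The result is within $r\eta$ of $f$ and has norm at most $|B_H(r)|^{-1/2}$.

Put $x=1+\log(1/\|f\|_2)$. Taking $r=\lceil Cx^{1/\alpha}\rceil$ gives $\eta\ge\|f\|_2/(2r)$. So each of the $h$ specified convolutions increases $x$ by at least $cx^{-2/\alpha}$, and no convolution decreases it. At the end, $x\ge ch^{\alpha/(\alpha+2)}\ge ch^{\alpha/3}$. ∎

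When $E$ is the generating set, $H$ has index at most two. Therefore
$$p_n:=\max_y\mathbb P(w_n=y)\le Ce^{-cn^{\alpha/3}}. \tag{8}$$

### B.2 Exchanges that the anonymous experiment cannot see

Exchanged paths must have equal lengths. The next lemma lets us adjust lengths without moving endpoints.

**Lemma 11.** If $\Gamma$ is amenable, there is $R_1$ with the following property. Let $\gamma$ be a geodesic, and let $t$ be a position at least $R_1$ from both ends. Then $\gamma$ can be rerouted inside $B(\gamma_t,R_1)$ to a self-avoiding path that is longer by between $1$ and $R_1$ steps.

*Proof.* Two-ended groups have linear growth, and groups with infinitely many ends are nonamenable. So $\mathcal G$ is one-ended. Being transitive, it has no cut vertex, and its degree is at least three. Hence there is $R$ such that any two neighbours of a node are joined, avoiding that node, by a path of length at most $R$.

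A *detour* is a self-avoiding path of length at most $R+1$ between distinct nodes of $\gamma$, whose interior is nonempty and disjoint from $\gamma$. Every interior node $\gamma_i$ is an end of a detour. To see this, step to a neighbour off $\gamma$, head for $\gamma_{i+1}$ while avoiding $\gamma_i$, and stop on hitting $\gamma$.

Start with a detour at $\gamma_t$. Among detours whose span lies within its span, choose one, $Q$, with minimal span $[i,j]$. If $Q$ is longer than $j-i$, use it. Otherwise its length is $j-i\ge2$. Take a detour $Q'$ from $\gamma_{i+1}$.

*Case 1: $Q'$ meets the interior of $Q$.* Its initial part is a bridge from $\gamma_{i+1}$ to $Q$. There are two new routes from $\gamma_i$ to $\gamma_j$, crossing this bridge in opposite directions. Their lengths sum to $2(j-i)$ plus twice the length of the bridge. So one of them is longer than $j-i$.

*Case 2: it does not.* By minimality, the other end $\gamma_{j'}$ of $Q'$ has $j'\notin[i,j]$. If $j'>j$, follow $Q$, go back along $\gamma$ to $\gamma_{i+1}$, and follow $Q'$. If $j'<i$, follow $Q'$ to $\gamma_{i+1}$, step back to $\gamma_i$, and follow $Q$. Both routes are self-avoiding and strictly longer.

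In all cases $R_1=3R+3$ suffices. ∎

**Lemma 12.** There is a finite set $\mathcal W$ of words in the generators, all of one length $n_0$, with the following properties.

1. The set $E$ of their products satisfies the hypothesis of Lemma 10.
2. Let $\pi_-,\pi_+$ be independent uniform words of any length $\ell$. With probability at least a constant $c>0$ independent of $\ell$, the walks $\pi_-\pi\pi_+$, for $\pi\in\mathcal W$, all have the same anonymous experiment.

*Proof.* Fix a large $k_0$. To each $y$ sufficiently far from $o$ we assign a self-avoiding path $\pi(y)$ from $o$ to $y$.

If $\Gamma$ is nonamenable, take a geodesic. If it is amenable, start with a geodesic and apply Lemma 11 in disjoint balls, away from its first and last $k_0$ steps. At least $|y|/(3R_1)$ such balls are available. Use them one at a time, until the length first reaches the least power of $1+1/(3R_1)$ that is at least $|y|$. The overshoot is less than $R_1$. Thus, among $|y|\le m$, the paths have $O(\log m)$ different lengths in the amenable case, and at most $m$ in the nonamenable case.

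Attach two independent infinite walks, a *past* at $o$ and a *future* at $y$, using the same increments for all $y$. Call $y$ *clean* if:

- the past meets $\pi(y)$ only within its first $k_0$ steps;
- the future meets $\pi(y)$ only within its last $k_0$ steps;
- the past and future are disjoint.

The path $\pi(y)$ has a bounded number of nodes at each distance from either end, with a bound independent of $k_0$. So $y$ fails to be clean with probability at most $C\sum_{n\ge k_0}(n+1)p_n$. By (8), we can fix $k_0$ to make this at most $1/4$.

Classify $y$ by the length, the first $k_0$ letters and the last $k_0$ letters of $\pi(y)$. Given the attached walks, all clean members of a class produce the same pattern of repeated nodes.

Take $m$ large. Under the law of $w_m$, some class has mass at least $c/\log m$ in the amenable case, or $c/m$ in the nonamenable case. With probability at least $1/2$, its clean members carry at least half of this mass. The class has finitely many subsets. So one subset $E$, carrying at least half of the mass, is entirely clean with positive probability. Put $\mathcal W=\pi(E)$. This gives (2).

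For (1), let $H=\langle EE^{-1}\rangle$. The set $E$ lies in one coset $Hy$, so $\mathbb P(w_m\in Hy)$ is at least $c/\log m$, or $c/m$, respectively.

If $\Gamma$ is amenable and $H$ has infinite index, then (F2) on the Schreier graph bounds this probability by $C_\Delta/\sqrt m$. This is impossible for large $m$, so $H$ has finite index.

If $\Gamma$ is nonamenable, its transition operator has norm $\lambda<1$, by Kesten's theorem [15]. If $H$ were amenable, testing the $m$-step operator on $\mathbb 1_F$ and $\mathbb 1_{Fy}$, for Følner sets $F\subset H$, would give $\mathbb P(w_m\in Hy)\le\lambda^m$. This is also impossible for large $m$, so $H$ is nonamenable.

In both cases $H$ is fast. ∎

### B.3 The anonymous experiment cannot locate the walk

Call a time interval $[u,v]$ a *near-loop* if $\operatorname{dist}(w_u,w_v)\le(v-u)^{\alpha/4}$. By (8) and the bound $|B(o,r)|\le(\Delta+1)^r$,
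$$\mathbb P([u,u+n]\text{ is a near-loop})\le Ce^{-cn^{\alpha/3}}. \tag{9}$$

Let $A=\{t_1<\dots<t_j\}$ be a set of positive times, and put $t_0=0$. Its *gaps* are the intervals $[t_{i-1},t_i]$, of lengths $g_i$. A gap is *good* if it meets no near-loop of length greater than $\sqrt{g_i}$, and *bad* otherwise. Write $w(A)=\{w_t:t\in A\}$, and put $a=\alpha/7$.

**Lemma 13.** Let $A\subset[l]$, let $J$ be a set of its gaps, and let $Y$ be any function from anonymous experiments to sets of nodes. Then
$$\mathbb P\big(\text{all gaps in }J\text{ are good},\ w(A)=Y(\omega_u)\big)\le\prod_{i\in J}Ce^{-g_i^a}.$$

*Proof.* In a gap of $J$ with length $g$, put $\ell=\lceil\sqrt g\rceil$, and lay out $\lfloor g/(2\ell+n_0)\rfloor$ consecutive segments of $2\ell+n_0$ steps. Call the middle $n_0$ increments of each segment *hidden*. Let $\mathcal F$ reveal all other increments, and also the anonymous experiment of each segment separately.

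Suppose the gaps in $J$ are good. Then any interval $[u,v]$ with $w_u=w_v$ either contains no hidden increment or lies within one segment. So on this event $\omega_u$ agrees with an $\mathcal F$-measurable function, and $Y(\omega_u)$ agrees with an $\mathcal F$-measurable set $\hat Y$.

Given $\mathcal F$, the hidden words are independent. Each is uniform among the words consistent with the anonymous experiment of its segment. By Lemma 12, each segment independently has probability at least $c$ that this conditional law gives mass at least $\Delta^{-n_0}$ to every word of $\mathcal W$.

Let $Z_i$ be the largest conditional atom of $w_{t_{i-1}}^{-1}w_{t_i}$. Chernoff's bound and Lemma 10 give
$$\mathbb EZ_i\le Ce^{-cg_i^{\alpha/6}}.$$
The $Z_i$ depend on disjoint sets of increments, so they are independent.

If gap $i$ is good, the walk visits $B(w_{t_{i-1}},g_i)$ only at times within $g_i^{4/\alpha}$ of $t_{i-1}$. So on the event in the lemma, $\hat Y$ has at most $3g_i^{4/\alpha}$ nodes in this ball, and $w_{t_i}$ is one of them. Given $\mathcal F$ and the walk up to $t_{i-1}$, this has probability at most $3g_i^{4/\alpha}Z_i$. Multiply over $i\in J$ and take expectations. ∎

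Bad gaps can cluster, since one long loop spoils many of them. We control all sets $A$ at once by a dyadic argument in the style of greedy lattice animals [17].

**Lemma 14.** There are a constant $g_0$ and a nonnegative integer random variable $\Theta$, determined by the infinite walk, such that $\mathbb E\Theta<\infty$ and, for every finite $A$,
$$\sum_{i\text{ good}}g_i^a\ \ge\ \tfrac12\sum_ig_i^a-g_0|A|-\Theta .$$

*Proof.* Let $n$ range over the powers of two above a large constant $n_1$, and put $g_0=4n_1^2$. At scale $n$, divide time into cells $[(i-1)n^2,in^2)$, $i\ge1$. Mark a cell if a near-loop with length in $[n,2n)$ starts in it. By (9), this has probability at most $q_n=Cn^3e^{-cn^{\alpha/3}}$. Marks of pairwise nonadjacent cells are independent.

Let $D_n\ge0$ be the supremum of
$$N-n^{-3}\sum_{j=1}^N(i_j-i_{j-1})^a$$
over all finite sequences of pairwise nonadjacent marked cells $i_1<\dots<i_N$, with $i_0=0$. For large $n_1$,
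$$\mathbb ED_n\le\mathbb Ee^{D_n}-1\le\sum_{N\ge1}\Big(e\,q_n\sum_{r\ge1}e^{-r^a/n^3}\Big)^N\le n^{-3},$$
because the inner sum is at most $Cn^{3/a}$.

Fix $A$ and put $G=\sum_ig_i^a$. Bad gaps of length at most $g_0$ contribute at most $g_0|A|$ to $G$. A longer bad gap meets a near-loop at some scale $n$, and has length below $4n^2$. If that near-loop starts in cell $i$, the gap lies within cells $i-4,\dots,i+5$.

Let $K_n$ count the marked cells $i$ for which these ten cells contain a point of $A$. The longer bad gaps have total length at most $\sum_n10n^2K_n$.

Choose at least $K_n/11$ of the counted cells in one residue class modulo $11$. Choose corresponding points $u_1<u_2<\cdots$ of $A$, and put $u_0=0$. Then $i_j-i_{j-1}\le6(u_j-u_{j-1})$. By subadditivity of $x^a$, we get $\sum_j(i_j-i_{j-1})^a\le6G$. Hence $K_n\le11(D_n+6Gn^{-3})$.

The longer bad gaps therefore contribute at most
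$$110\sum_nn^2D_n+660\,G\sum_nn^{-1}.$$
The second term is at most $G/2$ for large $n_1$. Take $\Theta=\lceil110\sum_nn^2D_n\rceil$. ∎

### B.4 The information bound

*One walk.* Reveal $\omega_u$ and $\Theta$, which are independent of $\xi$. What remains of $\omega_x$ is the list $y$ of features at the first-visit times. Given the walk, these are i.i.d. with the feature marginal. Put
$$\psi(s,x)=\frac{\mathbb P(\xi_v=s,X_v=x)}{\mathbb P(\xi_v=s)\,\mathbb P(X_v=x)}-1.$$
Under the product of the marginals, $\psi$ is centred in each variable and has mean square $\beta$. Given $(\omega_u,\Theta)$, the density of $(\xi,y)$ with respect to the product of its marginals is
$$Z=\sum_A\mathbb E\Big[\prod_{t\in A}\psi(\xi_{w_t},y_t)\ \Big|\ \omega_u,\Theta\Big].$$
Here $A$ ranges over sets of first-visit times, and the expectation is over the walk only.

Square $Z$ using two conditionally independent walks $w,w'$, and integrate under the product law. Averaging over $y$ removes the terms with $A\ne A'$. Averaging over $\xi$ removes those with $w(A)\ne w'(A)$. Each remaining term is at most $\beta^{|A|}$, by Cauchy–Schwarz. Separating out time zero,
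$$\int Z^2\le(1+\beta)\sum_{A\subset[l]}\beta^{|A|}\max_Y\ \mathbb P\big(w(A)=Y\mid\omega_u,\Theta\big). \tag{10}$$

On the event $\Theta=m$, the maximizing set is a function $Y_{A,m}(\omega_u)$. There are at most $2^{|A|}$ possibilities for the set of good gaps, and each obeys Lemma 14. Lemma 13 therefore gives
$$\mathbb P\big(\Theta=m,\ w(A)=Y_{A,m}(\omega_u)\big)\le e^m\prod_iC'e^{-g_i^a/2},$$
where the product is over all gaps of $A$.

Choose $\beta_0\le1$ with $\beta_0C'\sum_{g\ge1}e^{-g^a/2}\le1/2$. Summing over $A$ in (10) gives a geometric series, so
$$\mathbb E\Big[\mathbb 1[\Theta=m]\int Z^2\Big]\le4e^m.$$
By Jensen's inequality,
$$I(\xi;\omega_x,\omega_u)\le I(\xi;y\mid\omega_u,\Theta)\le\sum_m\mathbb P(\Theta=m)\log\frac{4e^m}{\mathbb P(\Theta=m)}=\log4+\mathbb E\Theta+H(\Theta).$$
This does not depend on $l$. It is finite because a nonnegative integer variable with finite mean has finite entropy.

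*Several walks.* First give each walk its own copy of the features, conditionally independent given $\xi$. The $k$ records are then conditionally independent given $\xi$. Their information is at most $k$ times the bound above.

Now build one common feature field. At each visited node, use the copy belonging to the lowest-numbered walk that visits it. This field has the correct joint law with $\xi$ and the walks. It changes the records only up to time $N$, the last time at which any of the infinite walks stands on a node ever visited by another. By (8),
$$\mathbb P(N\ge n)\le k^2\sum_{t\ge n}(t+1)p_t,$$
so $\mathbb EN<\infty$. If the features take $q$ values, revealing $N$ and the first $N+1$ true features of each walk adds at most $H(N)+k(\mathbb EN+1)\log q$ nats. This is finite and independent of $l$. ∎
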